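\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Finiteness theorems for switching points of optimal controls of internally controlled Schr\"odinger equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the discontinuities in time, or switching points, of optimal controls for the Schr\"odinger equation on a bounded smooth domain or a box. The controls are internal and are measured in $L^\infty_tL^2_x$. We treat the minimal time and minimal norm problems with the origin as target, assuming exact controllability in every time (for instance, the geometric control condition). We also treat three problems whose target is a ball of positive radius missed by the free state, for an arbitrary open control region. In all these cases an optimal control has finitely many switching points, and none of them is a jump. The main tool is a unique continuation inequality at finitely many instants, which needs no geometric condition. It implies that a nonzero solution vanishes on a given open set at only finitely many instants of a bounded interval. For boxes, and for balls controlled from a boundary collar, we bound the number of switching points per unit time independently of the data.\\

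\noindent\textbf{Key words.} optimal controls, minimal time, switching points, unique continuation, Schr\"odinger equations\\

\noindent\textbf{AMS Subject Classifications.} 35Q93, 49K20, 35B60, 93C20
\end{abstract}

\section{Introduction}

We first describe the control problems. Let $\Omega\subset\mathbb R^n$ be a bounded connected open set which either has a $C^\infty$ boundary or is a box $\prod_j(0,a_j)$. Let $\omega\subset\Omega$ be any nonempty open set, with characteristic function $\chi_\omega$. The controlled equation is
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
\partial_ty+i\Delta y=\chi_\omega u&\mbox{in }\Omega\times\mathbb R^+,\\
y=0&\mbox{on }\partial\Omega\times\mathbb R^+,\\
y(0)=y_0&\mbox{in }\Omega,
\end{array}\right.
\end{equation}
where $y_0\in L^2(\Omega)$. Its solution is written $y(\cdot;u)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Omega;\mathbb C)$. Let $H=-\Delta$ with Dirichlet conditions, let $U(t)\triangleq e^{itH}$ be the free flow of (\ref{eq}), and put $\|f\|_s\triangleq\|(1+H)^{s/2}f\|$. We denote by $\Pi_\mu$ the spectral projection of $H$ on $[0,\mu^2]$.

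Given $0\le\tau<T$, $M\ge0$, $r\ge0$ and $z_d\in L^2(\Omega)$, consider the constraints
\begin{equation}\label{con}
u=0\mbox{ outside }(\tau,T),\qquad \|u(t)\|\le M\mbox{ a.e.},\qquad \|y(T;u)-z_d\|\le r.
\end{equation}
Each of the five problems studied by Y.~Zhang in \cite{Z} optimizes one of the numbers $\tau,T,M,r$ subject to (\ref{con}), the other three being fixed:
\begin{description}
\item ~~~$(TOCP)_M$: minimize $T$, with $\tau=r=0$ and $z_d=0$;
\item ~~~$(NOCP)_T$: minimize $M$, with $\tau=r=0$ and $z_d=0$;
\item ~~~$(OP)^{M,\tau}$: minimize $r$;
\item ~~~$(TP)^{M,r}$: maximize $\tau$;
\item ~~~$(NP)^{\tau,r}$: minimize $M$.
\end{description}
When we speak of an optimal control $u^*$, the quadruple $(\tau,T,M,r)$ consists of the three fixed numbers and the optimal value, and $u^*$ satisfies (\ref{con}) for it. We work in one of two cases.
\begin{description}
\item[(A)] The problem is one of the first two, $y_0\ne0$, and for each $T>0$ there is $C_T>0$ such that
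\begin{equation}\label{EC}
\|\varphi\|\le C_T\int_0^T\|\chi_\omega U(t)\varphi\|\,dt\quad\mbox{for all }\varphi\in L^2(\Omega).
\end{equation}
\item[(B)] The problem is one of the last three, and $0<r<\|y(T;0)-z_d\|$. No further condition is imposed on $\omega$.
\end{description}
Inequality (\ref{EC}) expresses exact controllability. It holds under the geometric control condition \cite{Le,Ph,Z}, for neighborhoods of a smooth boundary \cite{Ma}, and for every $\omega$ in a box \cite{Ja,Ko}.

A point $t_0\in[\tau,T]$ is a \emph{switching point} of $u^*$ if there is no neighborhood of $t_0$ in $[\tau,T]$ on which $u^*$ agrees a.e.\ with a continuous $L^2(\Omega)$-valued function. Let $S(u^*)$ be the set of these points. It is governed by the zero sets
$$Z(\varphi)\triangleq\{t\in\mathbb R;\ \chi_\omega U(t)\varphi=0\},\qquad\varphi\in L^2(\Omega).$$

Our first result shows that optimal controls do not chatter.

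\begin{Theorem}\label{T1}
Let $u^*$ be an optimal control in case $(A)$ or $(B)$.
\begin{description}
\item $(i)$ The set $S(u^*)$ is finite. After a modification on a null set, $u^*$ is continuous on $[\tau,T]\setminus S(u^*)$ and $\|u^*(t)\|=M$ there.
\item $(ii)$ Each switching point is approached, from each side available in $[\tau,T]$, by points $s_j\notin S(u^*)$ such that $u^*(s_j)\to0$ weakly. In particular, $u^*$ has no one-sided limit in $L^2(\Omega)$ at a switching point.
\item $(iii)$ There is $N_0=N_0(\Omega,\omega)$ such that, when $y_0,z_d\in H_0^1(\Omega)$,
$$\#S(u^*)\le N_0\Big(1+\frac{2(T-\tau)}{\kappa}\big(\|y_0\|_1+\|z_d\|_1\big)\Big).$$
Here $\kappa=M/C_T$ in case $(A)$ and $\kappa=r$ in case $(B)$.
\end{description}
\end{Theorem}

The equivalence theorems of \cite{Z} rest on the bang-bang property of Loh\'eac and Tucsnak \cite{LT}, which comes from the fact that $Z(\varphi)$ has measure zero when $\varphi\neq0$. That fact leaves room for a convergent sequence, or a Cantor set, of switching points. For linear ODEs, the finiteness of the number of switchings is the classical complement of the bang-bang principle \cite{PBGM}. With ball constraints, Qin, Wang and Yu proved it for ODEs \cite{QWY1} and for coupled heat equations \cite{QWY2}. There the adjoint state is analytic in time, and the control jumps to the opposite direction at a switching point. In our setting $t\mapsto\chi_\omega U(t)\varphi$ is merely continuous, and $(ii)$ shows that the switching points are of another kind. They do occur whenever $\Omega\setminus\omega$ has positive measure (see Remark \ref{Rconv}).

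Analyticity in time is replaced by our second result.

\begin{Theorem}\label{T2}
There are $c>0$ and an integer $N_0\ge\max(2,1/c)$, depending only on $\Omega$ and $\omega$, with the following property. Let $\mu\ge1$, $N\ge N_0$ and $t_1<\dots<t_N\le t_1+1/\mu$. Put $\delta=\min_k(t_{k+1}-t_k)$. Then
\begin{equation}\label{main}
\|\Pi_\mu\varphi\|\le e^{1/\delta}\max_{1\le k\le N}\|\chi_\omega U(t_k)\varphi\|+e^{-cN\mu}\|\varphi\|\quad\mbox{for all }\varphi\in L^2(\Omega).
\end{equation}
Moreover, for every $\varphi\in L^2(\Omega)\setminus\{0\}$ and every bounded interval $I$,
\begin{equation}\label{count}
\#\big(Z(\varphi)\cap I\big)\le N_0\Big(1+2|I|\,\frac{\|\varphi\|}{\|\varphi\|_{-1}}\Big).
\end{equation}
\end{Theorem}

Thus a solution is determined by its values on any open set at any infinite bounded set of instants. Inequalities at one or two instants were obtained in $\mathbb R^n$ by Wang, Wang and Zhang \cite{WWZ}, who raised the question of bounded domains. The logarithmic estimates without geometric conditions in \cite{Ph,LL} observe over a time interval. The uniqueness results in \cite{LT,BZ} use sets of positive measure. As in \cite{LT,BZ}, we extend the solution to complex times. The new point is that, by the Gaussian off-diagonal bound, each instant of $Z(\varphi)$ contributes a Poisson kernel of a fixed mass to minus the logarithm of the extension, and that these contributions add up.

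The bound (\ref{count}) depends on the frequency of $\varphi$. On closed manifolds this cannot be avoided (see Remark \ref{Rheis}). Our third result removes the dependence in two geometries.

\begin{Theorem}\label{T3}
Let $S$ denote either $Z(\varphi)$ with $\varphi\ne0$, or $S(u^*)$ with $u^*$ as in Theorem \ref{T1}.
\begin{description}
\item $(i)$ If $\Omega$ is a box, there is $N_1=N_1(\Omega,\omega)$ such that each interval of length $1$ contains fewer than $N_1$ points of $S$.
\end{description}
Next, let $\Omega=\{|x|<\pi\}$ and $\omega=\{\pi-\ell<|x|<\pi\}$ with $0<\ell<\pi$, and let $N$ be a positive integer.
\begin{description}
\item $(ii)$ If $N\ell>\pi$, each interval of length less than $\frac{2(N\ell-\pi)}{N(N-1)}$ contains fewer than $N$ points of $S$.
\item $(iii)$ Suppose that $N\ell<\pi$, $n\in\{1,3\}$ and $T,M>0$. For any $N$ points of $(0,T)\cap\pi\mathbb Q$, there is $y_0$ such that $(TOCP)_M$ has minimal time $T$ and an optimal control switching at all these points.
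\end{description}
\end{Theorem}

When $n\in\{1,3\}$ and $\pi/\ell$ is not an integer, the largest number of switching points that fit into arbitrarily short intervals is therefore exactly $\lfloor\pi/\ell\rfloor$. In $(i)$ and $(ii)$ the instants are dictated by the optimal control, so no separation or arithmetic condition on them is available. We do not know whether $(i)$ holds in every smooth domain.

Section 2 contains the proofs of Theorems \ref{T2} and \ref{T1}. Section 3 is devoted to Theorem \ref{T3}.

\section{Finiteness of the set of switching points}

\subsection{Unique continuation at finitely many instants}

Fix a ball $\omega_0$ and $d\in(0,1]$ such that the $d$-neighborhood of $\omega_0$ lies in $\omega$. Put $\alpha\triangleq d^2/4$. We use the Lebeau--Robbiano spectral inequality \cite{LR,JL}: there is $C=C(\Omega,\omega_0)$ such that
\begin{equation}\label{LRi}
\|\Pi_\mu f\|\le Ce^{C\mu}\|\chi_{\omega_0}\Pi_\mu f\|\quad\mbox{for all }\mu\ge0,\ f\in L^2(\Omega).
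\end{equation}
For a class of domains which includes boxes, see \cite{AEWZ}. The next two lemmas are known; see \cite{AEWZ} for the first, and \cite{CS} for the second, which is the Davies--Gaffney estimate at complex times. We include their short proofs.

\begin{Lemma}\label{Lheat}
There is $K=K(\Omega,\omega_0)>0$ such that, for $0<s\le1$ and $f\in L^2(\Omega)$,
$$\|e^{-sH}f\|^2\le e^{K/s}\|\chi_{\omega_0}e^{-sH}f\|\,\|f\|.$$
\end{Lemma}

\begin{proof}
Let $\|f\|=1$, $g=e^{-sH}f$ and $\varepsilon=\|\chi_{\omega_0}g\|\le1$. Since $\|g-\Pi_\mu g\|\le e^{-s\mu^2}$, (\ref{LRi}) gives
$$\|g\|\le(1+C)e^{C\mu}(\varepsilon+e^{-s\mu^2})\le(1+C)e^{C^2/(2s)}e^{s\mu^2/2}(\varepsilon+e^{-s\mu^2}).$$
Choose $\mu$ with $e^{-s\mu^2}=\varepsilon$, or let $\mu\to\infty$ if $\varepsilon=0$.
\end{proof}

\begin{Lemma}\label{LDG}
If $f\in L^2(\Omega)$ vanishes on $\omega$ and $\Im z>0$, then
$$\|\chi_{\omega_0}e^{izH}f\|\le\exp\big(-\alpha\Im z/|z|^2\big)\|f\|.$$
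\end{Lemma}

\begin{proof}
The function $\rho(x)=\max(0,d-\operatorname{dist}(x,\omega_0))$ is $1$-Lipschitz, equals $d$ on $\omega_0$ and vanishes outside $\omega$. For $\gamma>0$ and $0\le\sigma\le1$, set $v(\sigma)=e^{i\sigma zH}f$ and $E(\sigma)=\|e^{\gamma\rho}v(\sigma)\|^2$. Then $E(0)=\|f\|^2$, and for $\sigma>0$,
\begin{align*}
E'&=2\Re\Big(iz\int_\Omega\nabla v\cdot\nabla(e^{2\gamma\rho}\bar v)\,dx\Big)\\
&\le\int_\Omega e^{2\gamma\rho}\big(-2\Im z\,|\nabla v|^2+4\gamma|z||\nabla v||v|\big)dx\le\frac{2\gamma^2|z|^2}{\Im z}E.
\end{align*}
Hence $\|\chi_{\omega_0}v(1)\|\le\exp(-\gamma d+\gamma^2|z|^2/\Im z)\|f\|$. Take $\gamma=d\Im z/(2|z|^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $c=\alpha/96$ and choose $N_0$ with $cN_0\ge2+K$. Since $1/\delta\ge(N-1)\mu\ge N_0-1$, we have $e^{-\alpha/(2\delta)}\le1/2$. Let $\|\varphi\|=1$. Because $\alpha\le1$, (\ref{main}) is trivial unless
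\begin{equation}\label{small}
\|\chi_\omega U(t_k)\varphi\|\le e^{-\alpha/\delta}\quad\mbox{for all }k.
\end{equation}
We assume (\ref{small}) in the first three of the following four steps. On $\mathbb C_+=\{\Im z>0\}$ define
$$P_k(z)=\frac{\Im z}{|z-t_k|^2},\qquad w(z)=\sum_{k=1}^N\min\Big(P_k(z),\frac1\delta\Big).$$

{\it Step 1. It holds that $w\le6/\delta$ on $\mathbb C_+$.}

Let $z=x+is$. The function $t\mapsto s/((t-x)^2+s^2)$ decreases as $t$ moves away from $x$, and its integral is $\pi$. Discard the nearest $t_k$ in $(-\infty,x)$ and the nearest in $[x,\infty)$. These contribute at most $2/\delta$ to $w(z)$. Each remaining $P_k(z)$ is at most the mean of the above function over the interval of length $\delta$ which starts at $t_k$ and points towards $x$. These intervals do not overlap. So $w(z)\le(2+\pi)/\delta$.

{\it Step 2. It holds that $\|\chi_{\omega_0}e^{izH}\varphi\|\le e^{-\alpha w(z)/12}$ on $\mathbb C_+$.}

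Let $g\in L^2(\Omega)$ be a unit vector vanishing outside $\omega_0$. The function $f(z)=\langle e^{izH}\varphi,g\rangle$ is holomorphic on $\mathbb C_+$, and $|f|\le1$. Write
$$e^{izH}\varphi=e^{i(z-t_k)H}\chi_\omega U(t_k)\varphi+e^{i(z-t_k)H}(1-\chi_\omega)U(t_k)\varphi.$$
By (\ref{small}) and Lemma \ref{LDG}, $|f|\le e^{-\alpha/\delta}+e^{-\alpha P_k}$. So $|f|\le2e^{-\alpha/\delta}\le e^{-\alpha/(2\delta)}$ on the disc $D_k=\{z\in\mathbb C_+;\ P_k(z)\ge1/\delta\}$. By Step 1, the function
$$v\triangleq\log|f|+\frac\alpha{12}w$$
is nonpositive on $\bigcup_kD_k$.

On the open set $O=\mathbb C_+\setminus\bigcup_kD_k$, the function $w=\sum_kP_k$ is harmonic. Thus $v$ is subharmonic (or identically $-\infty$) and bounded above on $O$. Also, $w$ tends to $0$ at infinity and at each real point other than $t_1,\dots,t_N$. Hence $\limsup v\le0$ at all but finitely many boundary points of $O$. Lindel\"of's extended maximum principle gives $v\le0$ on $O$. Taking the supremum over $g$ completes the step.

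{\it Step 3. Proof of (\ref{main}).}

Let $s=1/\mu$ and $z_0=t_1+is$. Then $P_k(z_0)\ge\mu/2$ for all $k$, and $1/\delta\ge\mu$. So $w(z_0)\ge N\mu/2$, and Step 2 yields
$$\|\chi_{\omega_0}e^{-sH}U(t_1)\varphi\|\le e^{-\alpha N\mu/24}=e^{-4cN\mu}.$$
By Lemma \ref{Lheat} and the choice of $N_0$,
$$\|\Pi_\mu\varphi\|\le e^{\mu}\|e^{-sH}U(t_1)\varphi\|\le e^{(1+K/2-2cN)\mu}\le e^{-cN\mu}.$$

{\it Step 4. Proof of (\ref{count}).}

Let $\|\varphi\|=1$ and $\mu=2/\|\varphi\|_{-1}\ge2$. From
$$4\mu^{-2}=\|\varphi\|_{-1}^2\le\|\Pi_\mu\varphi\|^2+\mu^{-2}$$
we get $\|\Pi_\mu\varphi\|>1/\mu>e^{-cN_0\mu}$. By (\ref{main}), no closed interval of length $1/\mu$ contains $N_0$ points of $Z(\varphi)$. Finally, $I$ is covered by at most $1+\mu|I|$ such intervals.
\end{proof}

\begin{Remark}\label{Rimp}
Take $N_0$ equally spaced instants with $t_1=0$ and $t_{N_0}=1/\mu$. Then (\ref{main}) gives
$$\|\varphi\|_{-1}\le e^{N_0\mu}\max_k\|\chi_\omega U(t_k)\varphi\|+\frac2\mu\|\varphi\|.$$
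By the separation theorem, for each $y_0\in H_0^1(\Omega)$ there are $v_1,\dots,v_{N_0}$ with
$$\sum_k\|v_k\|\le e^{N_0\mu}\|y_0\|_1,\qquad\Big\|y_0+\sum_kU(-t_k)\chi_\omega v_k\Big\|\le\frac2\mu\|y_0\|_1.$$
So (\ref{eq}) is approximately controllable from any open set by a number of impulses which does not depend on the accuracy.
\end{Remark}

\begin{Remark}\label{Rheis}
Inequality (\ref{LRi}), and with it the above proof, also holds on closed connected Riemannian manifolds. In that class the linear growth in (\ref{count}) is optimal. Consider the Heisenberg manifold, that is, $\mathbb R^3$ modulo the maps sending $(x,y,z)$ to $(x+1,y,z+y)$, $(x,y+1,z)$ and $(x,y,z+1)$, with
$$H=-\partial_x^2-(\partial_y+x\partial_z)^2-\partial_z^2.$$
On functions $f(x,y)e^{2\pi ikz}$ with an integer $k\ge1$, the operator $H$ reduces to harmonic oscillators. Its eigenvalues there are $4\pi^2k^2+2\pi k(2l+1)$, $l\ge0$. So $U(t)$ acts on these functions as a scalar when $2kt\in\mathbb Z$. Take $\omega=\{1/2<x<1\}$, a fixed nonzero $f\in C_0^\infty((0,1/2)^2)$, and $\varphi_k=fe^{2\pi ikz}$ on $[0,1)^3$. Then $Z(\varphi_k)\supset\frac1{2k}\mathbb Z$, while $\|\varphi_k\|/\|\varphi_k\|_{-1}\le\|\varphi_k\|_1/\|\varphi_k\|\le Ck$.
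\end{Remark}

\subsection{Switching points of the five optimal control problems}

For $M>0$ and $\varphi\ne0$, define
$$u_{M,\varphi}(t)\triangleq M\frac{\chi_\omega U(t)\varphi}{\|\chi_\omega U(t)\varphi\|},\qquad t\in\mathbb R\setminus Z(\varphi).$$
This function is continuous, and $Z(\varphi)$ is locally finite by Theorem \ref{T2}. The next lemma is the maximum principle (compare \cite{LT,Z}), with a lower bound that we shall need.

\begin{Lemma}\label{LMP}
Let $u^*$ and $\kappa$ be as in Theorem \ref{T1}, and put $p=U(-T)z_d-y_0$. There is $\varphi$ with $\|\varphi\|=1$ such that $u^*=u_{M,\varphi}$ a.e.\ on $(\tau,T)$ and $\Re\langle p,\varphi\rangle\ge\kappa$.
\end{Lemma}

\begin{proof}
The constraints (\ref{con}) can be met if and only if $p$ belongs to
$$\mathcal K=\Big\{\int_\tau^TU(-t)\chi_\omega u(t)\,dt+b;\ \|u(t)\|\le M\mbox{ a.e.},\ \|b\|\le r\Big\}.$$
This set is convex and weakly compact, with support function
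$$h(\varphi)=r\|\varphi\|+M\int_\tau^T\|\chi_\omega U(t)\varphi\|\,dt.$$
In both cases $r<\|p\|\le r+M(T-\tau)$, so $M>0$ and $\tau<T$. In both cases $h(\varphi)\ge\kappa\|\varphi\|$, so $\mathcal K$ has interior points.

Suppose that $p$ were one of them. Then, for some $\varepsilon>0$, $\Re\langle p,\varphi\rangle\le h(\varphi)-\varepsilon$ on the unit sphere. On this sphere, $h$ depends continuously on $(\tau,T,M,r)$, uniformly in $\varphi$. Moreover, $p$ does not depend on the optimized parameter, since $z_d=0$ when $T$ is optimized. So $p$ would remain in $\mathcal K$ after a small improvement of that parameter, contrary to optimality.

Hence $p\in\partial\mathcal K$, and there is a unit vector $\varphi$ with $\Re\langle p,\varphi\rangle=h(\varphi)\ge\kappa$. Since $p=\int_\tau^TU(-t)\chi_\omega u^*dt+b$ with $\|b\|\le r$, this equality forces
$$\Re\langle u^*(t),\chi_\omega U(t)\varphi\rangle=M\|\chi_\omega U(t)\varphi\|\quad\mbox{for a.e. }t\in(\tau,T).$$
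The case of equality in the Cauchy--Schwarz inequality gives $u^*=u_{M,\varphi}$ a.e.
\end{proof}

\begin{Lemma}\label{Lweak}
Let $M>0$, $\varphi\ne0$ and $t_0\in Z(\varphi)$. On each side of $t_0$ there are points $s_j\notin Z(\varphi)$ with $s_j\to t_0$ and $u_{M,\varphi}(s_j)\to0$ weakly. Consequently, the set of switching points of $u_{M,\varphi}$ on an interval $[\tau,T]$ is exactly $Z(\varphi)\cap[\tau,T]$.
\end{Lemma}

\begin{proof}
We treat the right side; the left side is the same. Let $\{g_l\}\subset C_0^\infty(\omega)$ be an orthonormal basis of $L^2(\omega)$, and set $X_j(t)=(\langle U(t)\varphi,g_l\rangle)_{l\le j}\in\mathbb C^j$. Then $X_j$ is of class $C^1$ and $X_j(t_0)=0$. Since each $Hg_l$ is supported in $\omega$,
$$|X_j'(t)|\le C_j\|\chi_\omega U(t)\varphi\|.$$
Suppose that $\|\chi_\omega U(t)\varphi\|\le j|X_j(t)|$ throughout $(t_0,t_0+1/j)$. Gronwall's inequality would give $X_j=0$ there, so this interval would lie in $Z(\varphi)$, contrary to (\ref{count}). Hence some $s_j\in(t_0,t_0+1/j)$ satisfies $\|\chi_\omega U(s_j)\varphi\|>j|X_j(s_j)|$. Then $|\langle u_{M,\varphi}(s_j),g_l\rangle|\le M/j$ for $l\le j$, which proves the weak convergence.

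If $u_{M,\varphi}$ agreed a.e.\ with a continuous function near $t_0$, the two would agree everywhere on a punctured neighborhood. So $u_{M,\varphi}$ would have a limit at $t_0$. This limit would have norm $M$ and would also be zero, which is impossible.
\end{proof}

\begin{Remark}\label{Rconv}
Every $u_{M,\varphi}$ is time optimal on every interval $(0,T)$. Indeed, it steers $y_0=-\int_0^TU(-t)\chi_\omega u_{M,\varphi}\,dt$ to zero at time $T$, and
$$\Re\langle-y_0,\varphi\rangle=M\int_0^T\|\chi_\omega U(t)\varphi\|\,dt.$$
A control bounded by $M$ and reaching zero at $T'<T$ would bound the left side by $M\int_0^{T'}\|\chi_\omega U(t)\varphi\|\,dt$, which is strictly smaller. In particular, choosing $U(t_0)\varphi\neq0$ to vanish on $\omega$ produces a switching at any given $t_0\in(0,T)$.
\end{Remark}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\varphi$ and $p$ be as in Lemma \ref{LMP}. By Lemma \ref{Lweak}, $S(u^*)=Z(\varphi)\cap[\tau,T]$ and $(ii)$ holds. Then $(i)$ follows from (\ref{count}). If $y_0,z_d\in H_0^1(\Omega)$, we have
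$$\kappa\le\Re\langle p,\varphi\rangle\le(\|y_0\|_1+\|z_d\|_1)\|\varphi\|_{-1}.$$
Inserting this in (\ref{count}) gives $(iii)$.
\end{proof}

\section{Bounds independent of the data}

We use two classical facts \cite[Theorems 7.3.1 and 4.3.3]{Ho}. By the Paley--Wiener--Schwartz theorem, the Fourier transforms $\langle W,e^{-i\zeta\cdot x}\rangle$ of distributions $W$ supported in $\{|x|\le\rho\}$ are the entire functions bounded by $C(1+|\zeta|)^Ce^{\rho|\Im\zeta|}$ for some $C$. By the theorem of supports, convex hulls of supports add under convolution of compactly supported distributions.

\subsection{The case of a box}

We start with a standard construction of sine type.

\begin{Lemma}\label{Lmult}
Let $J$ and $L$ be positive integers. Suppose that $E\subset\mathbb Z$ has at most $J$ points in each block $[jL,(j+1)L)$, $j\in\mathbb Z$. Then there is an entire function $h$ without real zeros such that $h(b+i)=0$ for all $b\in E$ and, for some $C$,
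$$|h(z)|\le C(1+|z|)^Ce^{\pi J|\Im z|/L}.$$
\end{Lemma}

\begin{proof}
The set $E$ is covered by $J$ sequences, each with exactly one point $b_j$ in each block. By taking products, it suffices to treat one such sequence with $J=1$. Put $z_j=(b_j+i)/L$. Then $|z_j-j|\le2$, and $|z_j|\ge c_0|j|$ for some $c_0>0$. The product
$$G(z)=(z-z_0)\prod_{j\ge1}\Big(1-\frac z{z_j}\Big)\Big(1-\frac z{z_{-j}}\Big)$$
converges locally uniformly, and its zeros are the $z_j$. For $z\notin\mathbb Z$,
$$G(z)=(z-z_0)\frac{\sin\pi z}{\pi z}\prod_{j\ne0}\Big(1+\frac{z(z_j-j)}{z_j(j-z)}\Big).$$
The quantity $|z|/(|j||j-z|)$ is at most $1/|j|+1/|j-z|$ for all $j\neq0$, and at most $2|z|/j^2$ for $|j|>2|z|$. So its sum over $j\neq0$ is at most $C\log(2+|z|)$ when $\operatorname{dist}(z,\mathbb Z)\ge1/4$. Hence $|G(z)|\le C(1+|z|)^Ce^{\pi|\Im z|}$ for such $z$, and then everywhere by the maximum principle. Take $h(z)=G(z/L)$.
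\end{proof}

The next proof uses limits of translates in frequency, in the manner of Beurling, and a reduction to a resonant sublattice, as in \cite{AM}. Since the instants are arbitrary, resonances cannot be avoided. We place zeros of high order next to them by means of Lemma \ref{Lmult}.

\begin{Proposition}\label{Pbox}
Let $\Omega$ be a box. There is $N_1$ such that $\#(Z(\varphi)\cap[0,1])<N_1$ for all $\varphi\ne0$.
\end{Proposition}

\begin{proof}
By odd reflection we work on the torus $\mathbb R^n/\prod_j2a_j\mathbb Z$. Its frequencies form the lattice $\mathcal L=\prod_j(\pi/a_j)\mathbb Z$, and $U(t)e_\xi=e^{it|\xi|^2}e_\xi$ for $e_\xi=e^{i\xi\cdot x}$. Fix concentric balls $B_\rho\subset B_{2\rho}\subset B_{3\rho}\subset\omega$ and a nonzero $\psi\in C_0^\infty(B_\rho)$ with $\psi\ge0$.

Suppose that the assertion fails. Mollification commutes with $U(t)$. So for every $N$ there are distinct $t_1,\dots,t_N\in[0,1]$ and a smooth $f\ne0$, all depending on $N$, with $U(t_k)f=0$ on $B_{2\rho}$. Set
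$$A_N=\frac1N\sum_{k=1}^NU(-t_k)\psi U(t_k),\qquad\sigma_m(z)=\frac1N\sum_{k=1}^Ne^{it_k(2z+|m|^2)}\quad(m\in\mathcal L).$$
In terms of Fourier coefficients,
\begin{equation}\label{AN}
\widehat{A_Ng}(\xi)=\sum_{m\in\mathcal L}\hat\psi(-m)\,\sigma_m(\xi\cdot m)\,\hat g(\xi+m).
\end{equation}
We reach a contradiction in four steps.

{\it Step 1. The resonances are sparse.}

For $m\neq0$, let $E_m$ be the set of $b\in\mathbb Z$ with $\int_b^{b+1}|\sigma_m(s)|^2ds\ge N^{-1/2}$. The $t_k$ are distinct, so for fixed $N$ we have $\int_I|\sigma_m|^2ds=|I|/N+O(1)$, uniformly in $m$ and in the interval $I$. Hence there is an integer $L\ge N$ such that this integral is at most $2L/N$ whenever $|I|=L$. Each block of length $L$ then contains at most $2L/\sqrt N$ points of $E_m$. By Lemma \ref{Lmult}, there is an entire $h_m$ without real zeros such that
$$h_m=0\mbox{ on }E_m+i,\qquad|h_m(z)|\le C(1+|z|)^Ce^{2\pi|\Im z|/\sqrt N}.$$
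The constant $C$ may depend on $m$ and $N$.

{\it Step 2. A family of elements of the kernel of $A_N$.}

For large $N$, choose integers $Q=Q_N\to\infty$ so slowly that
$$2\pi N^{-1/2}Q\sum_{m\in\mathcal L,\,|m|\le Q}|m|<\rho.$$
Define a smooth function $g\ne0$ by
$$\hat g(\xi)=\hat f(\xi)\prod_{0<|m|\le Q}h_m(\xi\cdot m)^Q.$$
Let $m_1,\dots,m_j\in\mathcal L$ be distinct with $0<|m_l|\le Q$, let $b_l\in E_{m_l}$, and let $q\in\{0,\dots,Q\}$. Define $g_q$ by
\begin{equation}\label{gq}
\hat g_q(\xi)=\hat g(\xi)\prod_{l=1}^j(\xi\cdot m_l-b_l-i)^{-q}.
\end{equation}
The multiplier taking $\hat f$ to $\hat g_q$ is entire. By the choice of $Q$, it is the Fourier transform of a distribution supported in $\{|x|<\rho\}$. Thus $U(t_k)g_q=0$ on $B_\rho$ for all $k$, and $A_Ng_q=0$.

{\it Step 3. Passage to the limit as $N\to\infty$.}

Normalize $f$ and choose $\xi_N\in\mathcal L$ so that $\hat g(\xi_N)=1=\max|\hat g|$. Note that $|\sigma_m(z)|\le e^{2|\Im z|}$. Along a diagonal subsequence we have, for all $\eta,m\in\mathcal L$,
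$$\hat g(\xi_N+\eta)\to v(\eta),\qquad\xi_N\cdot m-\lfloor\xi_N\cdot m\rfloor\to\beta_m,\qquad\sigma_m(\xi_N\cdot m+z)\to s_m(z).$$
The last convergence is locally uniform in $\mathbb C$. Here $|v|\le1=v(0)$, and each $s_m$ is entire.

Let $F$ be the real span of the vectors $m\ne0$ with $s_m\not\equiv0$. Choose among them a basis $m_1,\dots,m_j$ of $F$, where $j=0$ is allowed. Put $b_l=\lfloor\xi_N\cdot m_l\rfloor$. Then
$$\int_{b_l}^{b_l+1}|\sigma_{m_l}|^2ds\to\int_{-\beta_{m_l}}^{1-\beta_{m_l}}|s_{m_l}|^2ds>0,$$
so $b_l\in E_{m_l}$ for large $N$. Let $P(\eta)=\prod_{l=1}^j(\eta\cdot m_l+\beta_{m_l}-i)$. Fix $q\ge0$ and write $A_Ng_q=0$ at $\xi=\xi_N+\eta$ by means of (\ref{AN}). By (\ref{gq}), $|\hat g_q|\le1$. Since $\hat\psi$ is summable, dominated convergence gives
\begin{equation}\label{lim}
\sum_{m\in\mathcal L\cap F}\hat\psi(-m)\,s_m(\eta\cdot m)\,\frac{v(\eta+m)}{P(\eta+m)^q}=0\quad\mbox{for all }\eta\in\mathcal L\cap F,\ q\ge0.
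\end{equation}

{\it Step 4. Passage to the limit as $q\to\infty$.}

Each factor of $P$ has modulus at least $1$, and the $m_l$ span $F$. So the sublevel sets of $|P|$ in $\mathcal L\cap F$ are finite. Hence, on $\{\eta\in\mathcal L\cap F;\ v(\eta)\ne0\}$, the function $|P|$ attains its minimum $\gamma\ge1$ on a finite nonempty set $D$. The sequences $v(\gamma/P)^q$ are bounded by $1$ on $\mathcal L\cap F$. Along a subsequence of $q$ they converge pointwise there to a sequence $\tilde v$ whose support is exactly $D$. Multiplying (\ref{lim}) by $\gamma^q$ and passing to the limit, we obtain
$$\sum_{m\in D-\eta}\hat\psi(-m)\,s_m(\eta\cdot m)\,\tilde v(\eta+m)=0\quad\mbox{for all }\eta\in D.$$
By (\ref{AN}), the functions $w_N=\sum_{\eta\in D}\tilde v(\eta)e_{\xi_N+\eta}$ therefore satisfy
\begin{equation}\label{zero}
\frac1N\sum_{k=1}^N\int\psi\,|U(t_k)w_N|^2dx=\int(A_Nw_N)\,\overline{w_N}\,dx\to0.
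\end{equation}
On the other hand, $|U(t)w_N|=|\sum_{\eta\in D}v_\eta e_\eta|$ with $|v_\eta|=|\tilde v(\eta)|$. The functions $e_\eta$, $\eta\in D$, are linearly independent on $\{\psi>0\}$. So $\int\psi|U(t)w_N|^2dx$ has a positive lower bound independent of $t$ and $N$. This contradicts (\ref{zero}).
\end{proof}

\subsection{The case of a ball}

\begin{Lemma}\label{Ldet}
Let $0\le t_1<\dots<t_N\le\theta$ and $\beta>0$ satisfy
\begin{equation}\label{thr}
2N\beta+N(N-1)\theta<2\pi(N-1).
\end{equation}
For each $k$, let $G_k$ be the Fourier transform of a distribution $W_k$ on $\mathbb R$ supported in an interval of length $2\beta$. Suppose that there are numbers $c_l$ with $G_k(l)=e^{it_kl^2}c_l$ for all $k$ and all $l\in\mathbb Z$. Then every $G_k$ is zero.
\end{Lemma}

\begin{proof}
We first record a fact. If $D$ is the Fourier transform of a distribution supported in an interval of length less than $2\pi q$, and $D$ vanishes to order at least $q$ on $\mathbb Z$, then $D=0$. Indeed, after centering the interval, $D(z)/\sin^q\pi z$ is entire and bounded by $C(1+|z|)^Ce^{-\varepsilon|\Im z|}$ with $\varepsilon>0$. It is thus a polynomial which tends to zero along the imaginary axis.

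By (\ref{thr}), $\beta<\pi$. If one $G_k$ is zero, then all $c_l$ vanish, and the fact with $q=1$ ends the proof. Suppose that no $G_k$ is zero, and consider
$$D(z)=\det\Big(e^{-it_k(2jz+j^2)}G_k(z+j)\Big)_{0\le j\le N-1,\ 1\le k\le N}.$$
At $z=l\in\mathbb Z$ the entries are $e^{it_kl^2}c_{l+j}$, so the matrix has rank at most one. Hence $D$ vanishes to order at least $N-1$ on $\mathbb Z$.

The $(j,k)$ entry is the Fourier transform of a distribution with support $\operatorname{supp}W_k+2jt_k$. Let $I$ be the sum of the convex hulls of the sets $\operatorname{supp}W_k$, so that $|I|\le2N\beta$. Expand $D$ over the bijections $k\mapsto j(k)$. By the theorem of supports, each term is the Fourier transform of a distribution whose support has convex hull
$$I+2\sum_kj(k)t_k.$$
These shifts lie in $[0,N(N-1)\theta]$. So (\ref{thr}) and the fact with $q=N-1$ give $D=0$. But the $t_k$ are distinct, so the shift is largest for the single bijection $j(k)=k-1$. Near the right end of its support, the corresponding distribution cannot be cancelled by the others. Thus $D\ne0$, a contradiction.
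\end{proof}

\begin{Proposition}\label{Pball}
Let $\Omega$ and $\omega$ be as in Theorem \ref{T3}$(ii)$. Suppose that $N\ell>\pi$ and $0\le\theta<\frac{2(N\ell-\pi)}{N(N-1)}$. Then $\#(Z(\varphi)\cap[0,\theta])<N$ for all $\varphi\ne0$.
\end{Proposition}

\begin{proof}
Suppose that $\varphi\neq0$ and that $t_1<\dots<t_N$ belong to $Z(\varphi)\cap[0,\theta]$. The assumption on $\theta$ says that (\ref{thr}) holds for $\beta=\pi-\ell$. Fix a slightly larger $\beta$ for which it still holds.

{\it Step 1. Reduction to entire functions.}

For a real homogeneous harmonic polynomial $Y\neq0$, put $\nu=\deg Y+n/2-1\ge-1/2$ and
$$\Phi(z,x)=Y(x)\,(z|x|)^{-\nu}J_\nu(z|x|).$$
This function is even and entire in $z$, and $|\Phi(z,x)|\le Ce^{|x||\Im z|}$ for $x\in\Omega$ \cite[\S3.31]{Wa}. Let $\pi\mu_q$, $q\ge1$, be the positive zeros of the Bessel function $J_\nu$. Then $\Phi(\mu_q,\cdot)$ is an eigenfunction of $H$ with eigenvalue $\mu_q^2$. As $Y$ and $q$ vary, these eigenfunctions span a dense subspace. Fix $Y$ such that $\varphi$ is not orthogonal to all the $\Phi(\mu_q,\cdot)$.

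Take an even nonzero $\psi\in C_0^\infty(\mathbb R)$ supported in $\{|s|\le\beta-(\pi-\ell)\}$, and set
$$F_k(z)=\hat\psi(z)\int_\Omega(U(t_k)\varphi)(x)\,\Phi(z,x)\,dx.$$
Since $U(t_k)\varphi$ is supported in $\{|x|\le\pi-\ell\}$, $F_k$ is a nonzero even entire function of exponential type at most $\beta$. It decreases rapidly on $\mathbb R$. Moreover, $F_k(\mu_q)=e^{it_k\mu_q^2}\gamma_q$ with $\gamma_q$ independent of $k$.

{\it Step 2. A limit at high frequency.}

For a positive integer $j$, let $m_j=\max_k\max_{x\ge0}|x^jF_k(x)|$, attained at $x=x_j$. No $F_k$ vanishes on a half-line, so $m_j^{1/j}\to\infty$. As $m_j\le Cx_j^j$, it follows that $x_j\to\infty$. McMahon's expansion \cite[\S15.53]{Wa} gives
\begin{equation}\label{McM}
\mu_q^2=(q+b_1)^2+b_2+o(1)\quad\mbox{as }q\to\infty,
\end{equation}
with real constants $b_1,b_2$. So for large $j$ we can choose $q_j$ with $|\mu_{q_j}-x_j|\le1$. The functions
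$$m_j^{-1}(z+\mu_{q_j})^jF_k(z+\mu_{q_j})$$
are bounded by $1$ on $\mathbb R$. By the Phragm\'en--Lindel\"of principle, they are bounded by $e^{\beta|\Im z|}$ on $\mathbb C$. Along a subsequence they converge locally uniformly to functions $\tilde F_k$ obeying the same bound. By the choice of $q_j$, at least one $|\tilde F_k|$ takes the value $1$ on $[-1,1]$.

For fixed $l\in\mathbb Z$, (\ref{McM}) shows that
$$\mu_{q_j+l}-\mu_{q_j}\to l,\qquad\mu_{q_j+l}^2=\mu_{q_j}^2+2l(q_j+b_1)+l^2+o(1).$$
Along a further subsequence, the following bounded sequences converge for all $k$ and $l$:
$$e^{it_k\mu_{q_j}^2}\to e^{i\alpha_k},\qquad e^{2it_k(q_j+b_1)}\to e^{i\xi_k},\qquad m_j^{-1}\mu_{q_j+l}^j\gamma_{q_j+l}\to c_l,$$
with $\alpha_k,\xi_k\in\mathbb R$. Then $\tilde F_k(l)=e^{i\alpha_k+i\xi_kl+it_kl^2}c_l$. So the functions $G_k(z)=e^{-i\alpha_k-i\xi_kz}\tilde F_k(z)$ satisfy the hypotheses of Lemma \ref{Ldet}. They are not all zero, which is a contradiction.
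\end{proof}

\subsection{The number of switching points in boxes and balls}

\begin{proof}[Proof of Theorem \ref{T3}]
By Lemmas \ref{LMP} and \ref{Lweak}, each $S(u^*)$ is contained in some $Z(\varphi)$ with $\varphi\ne0$. Also, $Z(U(s)\varphi)=Z(\varphi)-s$. Hence $(i)$ and $(ii)$ follow from Propositions \ref{Pbox} and \ref{Pball}.

For $(iii)$ we use the Talbot effect. Let $t_1,\dots,t_N\in(0,T)\cap\pi\mathbb Q$. Choose a large integer $q$ such that $qt_k\in2\pi\mathbb Z$ for all $k$ and $N(\ell q/\pi+1)<q$. Let $X$ be the space of odd $2\pi$-periodic functions on $\mathbb R$ which are constant on each interval $(j\pi/q,(j+1)\pi/q)$. Its dimension is $q$.

The sequence $l\mapsto e^{it_kl^2}$ is even and $q$-periodic. So $e^{-it_k\partial_x^2}$ preserves oddness and is a linear combination of translations by multiples of $2\pi/q$. It therefore maps $X$ into $X$. Requiring $e^{-it_k\partial_x^2}f=0$ on $(\pi-\ell,\pi)$ for all $k$ imposes at most $N(\ell q/\pi+1)<q$ linear conditions on $f\in X$. Hence there is a solution $f\ne0$.

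Put $\varphi(x)=f(x)$ if $n=1$, and $\varphi(x)=f(|x|)/|x|$ if $n=3$. In each case the map $f\mapsto\varphi$ is a multiple of an isometry from $L^2(0,\pi)$ into $L^2(\Omega)$. It sends $\sin(lx)$ to an eigenfunction of $H$ with eigenvalue $l^2$, so it intertwines the two flows. Thus $t_1,\dots,t_N\in Z(\varphi)$. By Remark \ref{Rconv}, $u_{M,\varphi}$ restricted to $(0,T)$ is an optimal control to $(TOCP)_M$ for a suitable $y_0$, with minimal time $T$. By Lemma \ref{Lweak}, it switches at every $t_k$.
\end{proof}

\end{document}
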